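# On the best block diagonal splitting for stabilized saddle point problems: optimal rates and their transient cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the generalized Jacobi iteration for a stabilized saddle point problem can converge when the positive definite (1,1)-block is inverted exactly and the splitting $C=M-N$ of the semidefinite (2,2)-block is free, with dense $M$ allowed. The smallest spectral radius is determined by the geometric mean of the eigenvalues of $(B^TA^{-1}B+C)^{-1}B^TA^{-1}B$. If $B$ is rank deficient, the iteration can be made to terminate. Our main results are energy norm bounds that do not depend on the dimension. For an arbitrary family of problems, we find the infimum of the rates that can be guaranteed uniformly. On classes defined by a truncated geometric mean and a spread parameter, coming within $\varepsilon$ of this rate costs a transient factor $\exp(\Theta(\varepsilon^{-1/2}))$ in the worst case. We find the exact leading constant when the spread is below an explicit threshold.

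*Keywords:* saddle point problems; block Jacobi method; optimal splitting; transient growth.

*AMS Subject Classification:* 65F10, 15A18.

## 1 Introduction

This paper deals with linear systems

$$\mathcal A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix},\tag{1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), $C\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, and $m\ge n$. We put $S=B^TA^{-1}B$ and assume that $S+C$ is nonsingular. The matrix $B$ may be rank deficient. Such systems come from stabilized mixed finite elements and from regularized optimization; see [2].

Beik, Benzi and Chaparpordi [1] associate with a splitting $C=M-N$ two block triangular iterations and a block diagonal one. The latter, the generalized Jacobi (GJ) method, has the iteration matrix

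$$\mathcal G=I-\begin{pmatrix}A&0\\0&M\end{pmatrix}^{-1}\mathcal A=\begin{pmatrix}0&-A^{-1}B\\M^{-1}B^T&M^{-1}N\end{pmatrix}.\tag{2}$$

For the triangular methods the best choice is $M=S+C$, which gives the solution in two steps [1, Remark 2.15]. For GJ, sufficient conditions for convergence are given in [1, Theorem 2.2]. Our question is the following: *what is the best splitting for GJ, and how much of its speed survives if the error bound has to be independent of the size of the problem?*

Block diagonal methods have mostly been studied as preconditioners. For $C=0$, the choice $M=S$ makes a Krylov method terminate in three steps [9]. Southworth, Sivas and Rhebergen [12] note that the stationary iteration with the exact Schur complement need not converge. Southworth and Olivier [11] show that termination of Krylov methods in a fixed number of steps is lost when $C\ne0$, and they ask whether another (2,2)-block is optimal in some sense.

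In vibration theory, Freitas and Lancaster [4] minimize the spectral abscissa of a damped system over the damping matrix. There the optimum is governed by a determinant, and our formula for the spectral radius is a discrete-time relative of theirs. Spectral results of this kind give no control of the transient phase as the dimension grows. That control is the main contribution of this paper.

Let $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $(S+C)^{-1}S$. For $0<\delta\le1$ set

$$\Delta=\Big(\prod_j\sigma_j\Big)^{1/n},\qquad \Delta_\delta=\Big(\prod_j\max\{\sigma_j,\delta\}\Big)^{1/n},\qquad \psi(w)=\frac{w}{1+w}.$$

Errors are measured in the energy norm $\|(x;y)\|^2=x^TAx+y^T(S+C)y$, which does not depend on $M$. The *transient factor* at the rate $r\in(0,1)$ is

$$\Gamma_M(r)=\sup_{k\ge0}r^{-k}\|\mathcal G^k\|.$$

In Section 2 we show that $\min_M\rho(\mathcal G)=\psi(\Delta)$. In Section 3 we fix $0<d<1$ and $L>0$ and consider the class $\mathcal F(d,L)$ of all problems (1), of any size, with

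$$\sigma_1\le de^{L},\qquad \Delta_\delta\le d\quad\text{for }\delta=de^{-L}.\tag{3}$$

With $\rho_0=\psi(d)$, we prove that

$$\sup_{\mathcal F(d,L)}\ \inf_M\ \log\Gamma_M(\rho_0+\varepsilon)=\pi L\rho_0\sqrt{\frac{2(1-\rho_0)}{\varepsilon}}+O\Big(\log^2\frac1\varepsilon\Big)\qquad(\varepsilon\downarrow0),\tag{4}$$

provided that $L\le\log(1/d)$. For larger $L$, the right-hand side is still an upper bound of the correct order. Section 4 determines the best uniform rate for an arbitrary family of problems, and Section 5 contains concluding remarks.

**Notation.** The matrix $M$ is always real and nonsingular. Our upper bounds are obtained with SPD matrices $M$. Our lower bounds hold for all $M$, except in Theorem 2.3(ii). The spectral radius is denoted by $\rho(\cdot)$. For $0<r<1$, the set $\mathcal K_r=\{w:|\psi(w)|\le r\}$ is the closed disc with diameter $[-r/(1+r),\,r/(1-r)]$. A real square matrix is *of type* $\gamma=(\gamma_j)$ if its singular values are $e^{\gamma_j}$.

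## 2 The optimal GJ splitting

We first describe a family of splittings for which $\mathcal G$ is easy to analyze. We then show that this family contains an optimal splitting.

### 2.1 A family of splittings

Use $A^{1/2}x$ and $(S+C)^{1/2}y$ as variables. This transforms $M$ by a congruence and makes the energy norm Euclidean. It also gives $A=I$ and $C=I-B^TB$, where $B$ has singular values $\sigma_j$.

By orthogonal changes of variables we can bring $B$ to the form $\binom Y0$, where $Y$ is *any* real $n\times n$ matrix with these singular values. The last $m-n$ components of $x$ then give zero rows and columns of $\mathcal G$, and we discard them. In all proofs we therefore take

$$m=n,\qquad A=I,\qquad B=Y,\qquad C=I-Y^TY,$$

with $Y$ at our disposal.

Let $Q(\lambda)=\lambda^2M-\lambda N+S$. Block elimination gives $\det(\lambda I-\mathcal G)=\det Q(\lambda)/\det M$ and

$$(\lambda I-\mathcal G)^{-1}=\begin{pmatrix}\lambda^{-1}(I-YQ^{-1}Y^T)&-YQ^{-1}M\\Q^{-1}Y^T&\lambda Q^{-1}M\end{pmatrix}.\tag{5}$$

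**Lemma 2.1.** *Let $I+Y$ be nonsingular and let $M=(I+Y)^T(I+Y)$. Then*

$$Q(\lambda)=F(\lambda)^TF(\lambda),\qquad F(\lambda)=\lambda I-(1-\lambda)Y,$$

*so the spectrum of $\mathcal G$ is the image under $\psi$ of that of $Y$. Suppose that the spectrum of $Y$ lies in the interior of $\mathcal K_r$ and that $\|(wI-Y)^{-1}\|\le R$ on $\partial\mathcal K_r$. Then $\Gamma_M(r)\le1+10R^2/(1-r)^2$.*

*Proof.* The factorization follows from $N=M-C=(I+Y)^TY+Y^T(I+Y)$. For $|\lambda|=r$ we have $F(\lambda)=(1-\lambda)(wI-Y)$ with $w=\lambda/(1-\lambda)\in\partial\mathcal K_r$. Thus $\|Q^{-1}\|\le R^2/(1-r)^2$. Since $\|Y\|\le1$ and $\|M\|\le4$, formula (5) gives $r\|(\lambda I-\mathcal G)^{-1}\|\le1+10\|Q^{-1}\|$. Cauchy's formula for $\mathcal G^k$ completes the proof. □

We shall build $Y$ from $2\times2$ steps, as in Horn's construction of matrices with given eigenvalues and singular values [6].

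We say that a vector $\gamma$ *separates* into $\gamma'$ and $\gamma''$ if these arise as follows. Choose disjoint pairs of entries of $\gamma$. Replace each pair $(u,v)$ by

$$\big(\tau u+(1-\tau)v,\ (1-\tau)u+\tau v\big),$$

with a weight $\tau\in[0,1]$ that may depend on the pair. Put the first number in $\gamma'$ and the second in $\gamma''$. Distribute the unpaired entries at will.

**Lemma 2.2.** *(i) The diagonal blocks of a real block upper triangular matrix can be replaced by any real matrices with the same singular values, without changing the singular values of the whole, if the upper blocks are suitably modified.*

*(ii) Suppose that $\gamma$ separates into $\gamma'$ and $\gamma''$, and let $Z',Z''$ be of types $\gamma',\gamma''$. Then some matrix $\begin{pmatrix}Z'&*\\0&Z''\end{pmatrix}$ is of type $\gamma$.*

*Proof.* For (i), multiply on both sides by block diagonal orthogonal matrices.

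For (ii), let the pair $(u,v)$ be replaced by $(u',v')$. By convexity, there is a real $\xi$ with $\xi^2=e^{2u}+e^{2v}-e^{2u'}-e^{2v'}$. The matrix $\begin{pmatrix}e^{u'}&\xi\\0&e^{v'}\end{pmatrix}$ is of type $(u,v)$, as its determinant and Frobenius norm show. Take the direct sum over the pairs and the unpaired entries, reorder, and apply (i). □

### 2.2 The smallest spectral radius

**Theorem 2.3.** *(i) Every $M$ satisfies $\rho(\mathcal G)\ge\psi(\Delta)$, and some SPD matrix $M$ gives equality. In the case of equality, all $2n$ zeros of $\det Q$ equal $\psi(\Delta)$.*

*(ii) Let $\nu=\dim\operatorname{Ker}(B)\ge1$. The least $k$ such that $\mathcal G^k=0$ for some SPD matrix $M$ is $2\lceil n/\nu\rceil-1$.*

*Proof.* Let $\lambda_1,\dots,\lambda_{2n}$ be the zeros of $\det Q$. Since $Q(0)=S$ and $Q(1)=I$,

$$\prod_{i=1}^{2n}\frac{\lambda_i}{1-\lambda_i}=\det S=\Delta^{2n}.$$

If $|\lambda|\le\rho<1$, then $|\lambda/(1-\lambda)|\le\rho/(1-\rho)$, with equality only for $\lambda=\rho$. This proves the lower bound and the statement about equality.

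Suppose that $\Delta>0$. The numbers $\log(\sigma_j/\Delta)$ have sum zero. Pairing the largest with the smallest, we can separate off a single zero. Induction and Lemma 2.2 give a triangular $Y$ whose diagonal entries all equal $\Delta$, and Lemma 2.1 gives $\rho(\mathcal G)=\psi(\Delta)$. The case $\Delta=0$ is covered by (ii).

For (ii), let $p=\lceil n/\nu\rceil$. Take for $Y$ a direct sum of $\nu$ nilpotent weighted shifts of order at most $p$, whose weights are the nonzero $\sigma_j$. Then

$$F(\lambda)^{-1}=\sum_{j<p}(1-\lambda)^j\lambda^{-j-1}Y^j.$$

Hence $F^{-1}$ and $YF^{-1}$ have poles of orders at most $p$ and $p-1$ at the origin. By (5), the only pole of the resolvent of $\mathcal G$ has order at most $2p-1$. Therefore $\mathcal G^{2p-1}=0$.

Conversely, let $M$ be SPD and $\mathcal G^k=0$. Then $\det Q(t)=t^{2n}\det M$. Since $Q(t)$ is positive definite for large real $|t|$, it is so for every real $t\ne0$. By Rellich's theorem [7, Chapter II, §6], the eigenvalues of $Q(t)$ can be chosen analytic in $t$. Exactly $\nu$ of them vanish at $0$, and their orders of vanishing are even and add up to $2n$. One of these orders is thus at least $2p$. The (2,2)-block of (5) then has a pole of order at least $2p-1$, so $k\ge2p-1$. □

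**Remark 2.4.** Suppose that $M$, $S$ and $C$ can be diagonalized by one congruence. Part (i) with $n=1$ then gives $\rho(\mathcal G)\ge\psi(\sigma_1)$, which equals $1/2$ whenever $C$ is singular. By contrast, $\psi(\Delta)<1/2$ for every $C\ne0$. An optimal splitting thus lets the stabilization accelerate even the modes on which it vanishes.

**Example 2.5.** Let $A=B=I_2$ and $C=\operatorname{diag}(0,15)$, so that $\Delta=1/2$. No diagonal $M$ gives a spectral radius below $1/2$. The matrix $M=\frac95\begin{pmatrix}2&1\\1&13\end{pmatrix}$ gives $\det Q(\lambda)=(3\lambda-1)^4$, and hence the optimal value $1/3$.

## 3 Convergence bounds independent of the dimension

By Theorem 2.3, minimizing the spectral radius forces all zeros of $\det Q$ to coalesce. To keep the transient small, we spread them along a short arc instead. Averaging decay rates by means of rotations is a familiar device for differential equations; see, e.g., [8]. In our setting a rotation also worsens the rate, and the balance between these two effects produces (4).

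### 3.1 Matrices with given singular values and a small resolvent

For $0<\phi\le1$ and $0<\eta\le1$, put

$$\mathcal E=[0,1]\cup\{e^{i\theta}:|\theta|\le\phi\},\qquad \Omega=\{w:\tfrac13\le|w|\le2,\ \operatorname{dist}(w,\mathcal E)\ge\eta\}.$$

In this subsection, $K\ge1$ denotes constants that depend only on an upper bound for $L$.

The first lemma uses von Neumann's inequality: if $\|T\|\le1$ and $f$ is rational without poles in the closed unit disc, then $\|f(T)\|\le\max_{|\zeta|=1}|f(\zeta)|$. Related resolvent estimates for contractions can be found in [3].

**Lemma 3.1.** *Let $h\ge1$ be an integer, and let $a\ne0$ be real with $h|a|\le L$. There is an $h\times h$ matrix $R$ of type $(a,\dots,a,-(h-1)a)$, with spectrum in $\mathcal E$, such that*

$$\|(wI-R)^{-1}\|\le K\eta^{-3}e^{\pi h|a|/\phi}\qquad(w\in\Omega).$$

*Proof.* First let $a>0$. For $j=1,\dots,h$ put $\theta_j=(2j-1-h)\phi/h$ and $z_j=e^{-a+i\theta_j}$. The companion matrix $T_0$ with these eigenvalues is real and has a real cyclic vector $v$. Define

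$$X=\sum_{k\ge0}T_0^kvv^T(T_0^T)^k,\qquad T=X^{-1/2}T_0X^{1/2}.$$

Then $I-TT^T=X^{-1/2}vv^TX^{-1/2}$. So $T$ is a contraction with $h-1$ singular values equal to $1$, and the remaining one is $|\det T|=e^{-ha}$. The matrix $R=e^aT$ therefore has the required type and spectrum.

Let $g(\zeta)=\prod_j(1-\bar z_j\zeta)/(\zeta-z_j)$. We claim that

$$|g(\zeta)|\le\beta:=16\eta^{-2}e^{\pi ha/\phi}\quad\text{whenever }\min_j|\zeta-z_j|\ge\eta/2.\tag{6}$$

For $|\zeta|\ge1$ we have $|g|\le1$. For $|\zeta|<1$ we have $\log|g(\zeta)|=\sum_jG(\theta_j)$, where

$$G(\theta)=\log\left|\frac{1-e^{-a-i\theta}\zeta}{\zeta-e^{-a+i\theta}}\right|=\frac12\log\left(1+\frac{(1-e^{-2a})(1-|\zeta|^2)}{|\zeta-e^{-a+i\theta}|^2}\right).$$

This function is nonnegative, and it is nonincreasing in the angular distance from $\arg\zeta$. Its integral over a period is $-2\pi\log\max\{|\zeta|,e^{-a}\}\le2\pi a$.

On each of the two half circles starting at $\arg\zeta$, bound the term nearest to $\arg\zeta$ by $\log(4/\eta)$. Bound every other term by the mean of $G$ over the preceding arc of length $2\phi/h$. These arcs do not overlap, and (6) follows.

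Now let $w$ be at distance at least $\eta$ from all $z_j$, and put

$$f(\zeta)=\frac{1-g(w)/g(\zeta)}{w-\zeta}.$$

Since $1/g$ annihilates $T$, we have $f(T)=(wI-T)^{-1}$. On the unit circle,

$$|f(\zeta)|=\frac{|g(\zeta)-g(w)|}{|\zeta-w|}\le\frac{4\beta}{\eta}.$$

For $|\zeta-w|\ge\eta/2$ the inequality is immediate. For $|\zeta-w|<\eta/2$ it follows from (6) and the maximum principle, applied to the divided difference on the disc of radius $\eta/2$ about $w$. Von Neumann's inequality gives $\|(wI-T)^{-1}\|\le64\eta^{-3}e^{\pi ha/\phi}$. Using this with $e^{-a}w$ and $e^{-a}\eta$ gives the bound for $R$.

If $a<0$, let $R_0$ be the matrix constructed for $-a$, and take $R=R_0^{-1}$. The spectrum is unchanged, and $(wI-R)^{-1}=-w^{-1}R_0(w^{-1}I-R_0)^{-1}$. For $w\in\Omega$, the point $w^{-1}$ is at distance at least $\eta/2$ from the spectrum, so the preceding estimate applies. □

We need one elementary estimate. Let $Z$ be block upper triangular with $p$ diagonal blocks and $\|Z\|\le e^L$. If the resolvents of these blocks at $w$ are bounded by $\beta_1,\dots,\beta_p\ge1$, then

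$$\|(wI-Z)^{-1}\|\le(1+e^L)^{p-1}\beta_1\cdots\beta_p.\tag{7}$$

For $p=2$ this follows from the formula for the inverse, and the general case follows by induction.

The next result treats general singular values. Its point is that the exponent $\pi L/\phi$ does not grow with $n$.

**Proposition 3.2.** *Let $\hat\gamma\in[-\infty,L]^n$ and $\gamma_j=\max\{\hat\gamma_j,-L\}$, and suppose that $\sum_j\gamma_j\le0$. There is a matrix $Z$ of type $\hat\gamma$, with spectrum in $\mathcal E$, such that*

$$\|(wI-Z)^{-1}\|\le(K\eta^{-3})^{5+\log_2n}\,e^{\pi L/\phi}\qquad(w\in\Omega).$$

*Proof.* We may assume that $\hat\gamma$ is finite. Otherwise, replace $-\infty$ by $-t$, let $t\to\infty$, and take a convergent subsequence of the resulting matrices.

*Step 1: ordering.* List entries of $\gamma$ one at a time, starting with running sum zero. If the running sum is positive, append an unused negative entry; one exists because $\sum\gamma_j\le0$. Otherwise append an unused positive entry, and stop if there is none. The unlisted entries are nonpositive. They will form a diagonal direct summand of $Z$, and we ignore them from now on.

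All running sums lie in $[-L,L]$. Call a listed entry a *hub* if its modulus is at least that of the preceding running sum, and a *leaf* otherwise. Attach each leaf to the last hub before it. Leaves have modulus less than $L$, so they are the same in $\gamma$ and $\hat\gamma$.

From a hub until just before the next one, the running sum is zero or has the sign of that hub. Consequently, the leaves of a hub have the sign opposite to it. Their total modulus is at most the modulus of the hub in $\gamma$, and so at most $L$.

*Step 2: absorbing the leaves.* Consider one hub $u$ of $\hat\gamma$ with $p\ge1$ leaves. Let $h=\lceil p/2\rceil$, and let $a$ be the $h$th largest leaf. Pair the $h-1$ leaves that precede $a$ in decreasing order with $h-1$ leaves that follow it. From each pair, separate off the value $a$.

The number left by a pair lies between its two members, so it has their sign. These numbers, together with the unpaired leaf other than $a$ if $p$ is even, are the $\lfloor p/2\rfloor$ new leaves. Their total modulus is that of the old leaves minus $h|a|$. In particular, $h|a|\le\min\{|u|,L\}$.

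We can therefore also pair $u$ with the leaf $a$ and separate off $-(h-1)a$. This leaves the new hub $u+ha$. It is zero or has the sign of $u$, and its modulus is at least the total modulus of the new leaves. The vector separated off is exactly the type in Lemma 3.1.

After at most $1+\log_2n$ such rounds no leaves remain, and the quantities $h|a|$ of all rounds add up to at most $L$. Let $\hat u_i$ be the sum of the $i$th hub of $\hat\gamma$ and its leaves. By Lemma 2.2, these entries are the type of a matrix $\begin{pmatrix}Z_i&*\\0&e^{\hat u_i}\end{pmatrix}$, where $Z_i$ is block triangular with diagonal blocks from Lemma 3.1. The block $Z_i$ is absent if the hub has no leaves. By (7),

$$\|(wI-Z_i)^{-1}\|\le(K\eta^{-3})^{1+\log_2n}e^{\pi L/\phi}\qquad(w\in\Omega).\tag{8}$$

*Step 3: the remainders.* Let $q$ be the number of hubs. For $0\le i<q$, let $t_i$ be the running sum just before hub $i+1$, and put $t_q=0$. Then

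$$t_0=0,\qquad t_{i-1}t_i\le0,\qquad \hat u_i\le u_i:=t_i-t_{i-1}.$$

For $i=q$, the last inequality uses that the final running sum is nonpositive.

By the sign condition, $-t_{2j-2}$ lies between $u_{2j-1}$ and $u_{2j}$. This pair can thus be replaced by $-t_{2j-2}$ and $t_{2j}$. If $q$ is odd, the unpaired entry is $-t_{q-1}$. Put the numbers $\pm t_{2j}$ in the first part when $j$ is even, and in the second part when $j$ is odd. This is a separation of $(u_i)$.

Each part consists of zeros and of pairs $\pm t$, so it separates further into two zero vectors. The same operations with the same weights turn $(\hat u_i)$ into at most four vectors with nonpositive entries. Hence there is a block upper triangular matrix $Z_0$ of type $(\hat u_i)$ with at most four diagonal blocks, each of them diagonal with entries in $(0,1]$.

*Step 4: assembly.* Take the direct sum of the matrices from Step 2, and move the entries $e^{\hat u_i}$ to the end. By Lemma 2.2(i), the resulting diagonal block can be replaced by $Z_0$. This gives

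$$Z=\begin{pmatrix}Z_1\oplus\dots\oplus Z_q&*\\0&Z_0\end{pmatrix}.$$

The direct sum satisfies (8), and one more application of (7) completes the proof. □

The remaining dependence on $n$ is removed by dividing the singular values into groups.

**Lemma 3.3.** *Let $\gamma\in[-L,L]^n$, and let $b\ge1$ be an integer. The entries of $\gamma$ can be divided into groups of size at most $2b$ whose means differ from the overall mean by at most $2L/b$.*

*Proof.* We may assume that $n>2b$. Subtract the overall mean, and let $q=\lfloor n/b\rfloor$. Sort the entries, and insert fewer than $q$ consecutive zeros in sorted position so that the length is a multiple of $q$. Deal the list cyclically into $q$ groups.

By telescoping, any two group sums differ by at most $2L$. They add up to zero, so each has modulus at most $2L$. After the inserted zeros are removed, every group has between $b$ and $2b$ members. □

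### 3.2 The cost of approaching the optimal rate

Fix $0<d<1$ and $L>0$, and put

$$\rho_0=\psi(d),\qquad c=\pi L\rho_0\sqrt{2(1-\rho_0)}.$$

In this subsection, $\varepsilon>0$ is sufficiently small in terms of $d$ and $L$. All implied constants depend only on $d$ and $L$.

For $t>0$, the identity $|1+te^{i\theta}|^2=(1+t)^2-4t\sin^2(\theta/2)$ shows that

$$te^{i\theta}\in\mathcal K_r\iff4\sin^2(\theta/2)\le t\big(\psi(t)^{-2}-r^{-2}\big).$$

Let $\varphi(t,r)\in(0,\pi)$ be the angle at which equality holds. If $t=d+O(\varepsilon^2)$ and $r=\rho_0+\varepsilon+O(\varepsilon^2)$, then

$$\varphi(t,r)^2=\frac{2\varepsilon\,(1+O(\varepsilon))}{\rho_0^2(1-\rho_0)},\qquad \frac{2\pi L}{\varphi(t,r)}=\frac c{\sqrt\varepsilon}+O(\sqrt\varepsilon).\tag{9}$$

**Theorem 3.4.** *For every problem in $\mathcal F(d,L)$ there is an SPD matrix $M$, depending on $\varepsilon$, such that*

$$\log\Gamma_M(\rho_0+\varepsilon)\le\frac c{\sqrt\varepsilon}+O\Big(\log^2\frac1\varepsilon\Big).$$

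*Proof.* Let $r=\rho_0+\varepsilon$, $b=\lceil\varepsilon^{-3}\rceil$ and $\mu=2L/b$. Apply Lemma 3.3 to the numbers $\max\{\log(\sigma_j/d),-L\}$. By (3), every group has mean at most $\mu$.

Put $d'=de^\mu$ and $L'=L+\mu$. On each group, the numbers $\log(\sigma_j/d')$ satisfy the hypotheses of Proposition 3.2 with $L'$ in place of $L$. Apply the proposition with $\phi=\varphi(d,r-\varepsilon^2)$ and $\eta=\varepsilon^2/5$. Let $Y$ be $d'$ times the direct sum of the resulting matrices. Its singular values are the $\sigma_j$.

By the choice of $\phi$, we have $d\mathcal E\subset\mathcal K_{r-\varepsilon^2}$. Since $|\psi'|\le4$ on $\mathcal K_r$, the set $d\mathcal E$ is at distance at least $\varepsilon^2/4$ from $\partial\mathcal K_r$. Moreover, $d'=d+O(\varepsilon^3)<1$. It follows that $d'\mathcal E$ lies in the interior of $\mathcal K_r$, and that $\operatorname{dist}(w/d',\mathcal E)\ge\eta$ for $w\in\partial\mathcal K_r$.

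As $\varepsilon\to0$, the extreme values of $|w/d'|$ on this circle tend to $(1-\rho_0)/(1+\rho_0)>1/3$ and to $1$. Hence $w/d'\in\Omega$. The groups have size $O(\varepsilon^{-3})$, so

$$\log\|(wI-Y)^{-1}\|\le\frac{\pi L'}{\phi}+O\Big(\log^2\frac1\varepsilon\Big)\qquad(w\in\partial\mathcal K_r).$$

Lemma 2.1 and (9) give the assertion. □

A single slow mode among many equal ones already makes this bound sharp. The argument is akin to the "waterbed" inequalities of feedback control [5].

**Theorem 3.5.** *Let $L\le\log(1/d)$ and $n\ge\varepsilon^{-2}$. Consider a problem with*

$$\sigma_1=de^L,\qquad\sigma_2=\dots=\sigma_n=s:=de^{-L/(n-1)}.$$

*It belongs to $\mathcal F(d,L)$ and has $\Delta=d$.*

*(i) Every $M$ satisfies $\log\Gamma_M(\rho_0+\varepsilon)\ge c/\sqrt\varepsilon-O(\log(1/\varepsilon))$.*

*(ii) Every $M$ that minimizes $\rho(\mathcal G)$ satisfies*

$$\log\Gamma_M(\rho_0+\varepsilon)\ge\frac{4L\rho_0(1-\rho_0)}{\varepsilon}-O\Big(\log\frac1\varepsilon\Big).$$

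*Proof.* Let $r=\rho_0+\varepsilon$ and $r'=r+\varepsilon^2$. We may assume that $\Gamma=\Gamma_M(r)$ is finite. Take $Y=\operatorname{diag}(\sigma_j)$ and define

$$P(w)=(1+w)^2Q(\psi(w))=w^2I-w(M-I-S)+S.$$

All zeros of $\det P$ lie in $\mathcal K_r$. The reflected polynomial $\tilde P(w)=(w/s)^2P(s^2/w)$ satisfies

$$\tilde P(w)-P(w)=(w^2/s^2-1)(S-s^2I),$$

and $S-s^2I=(\sigma_1^2-s^2)e_1e_1^T$ has rank one. Hence

$$f(w):=\frac{\det\tilde P(w)}{\det P(w)}=1+\Big(\frac{w^2}{s^2}-1\Big)(\sigma_1^2-s^2)\,e_1^TP(w)^{-1}e_1.$$

The function $f$ is analytic outside $\mathcal K_r$, including at infinity, where $f(\infty)=\sigma_1^2/s^2\ge e^{2L}$. Since $P$ has real coefficients, $|f|=1$ on the circle $|w|=s$.

For $|\lambda|=r'$, the Neumann series gives $\|(\lambda I-\mathcal G)^{-1}\|\le\Gamma\varepsilon^{-2}$. The (2,1)-block of (5) then gives $\|Q(\lambda)^{-1}\|\le\Gamma\varepsilon^{-2}/s$. Therefore, with a constant $K$ depending only on $d$ and $L$,

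$$|f|\le K\Gamma\varepsilon^{-2}\quad\text{on }\partial\mathcal K_{r'}.\tag{10}$$

(i) Let $D$ be the complement of $\mathcal K_{r'}\cup\{|w|\le s\}$ in the Riemann sphere. The two circles meet at $se^{\pm i\phi}$, where $\phi=\varphi(s,r')$. The boundary of $D$ consists of the long arc of $|w|=s$ and a short arc of $\partial\mathcal K_{r'}$. The short arc subtends an angle $2\phi'$ at the centre of its circle, with $\phi'=O(\phi)$.

The principal value of

$$\vartheta(w)=\arg\frac{w-se^{-i\phi}}{w-se^{i\phi}}$$

is harmonic in $D$ and vanishes at infinity. By the inscribed angle theorem, it equals $-\phi$ on the long arc and $\pi-\phi'$ on the short arc. The harmonic measure of the short arc at infinity is thus $\omega=\phi/(\pi+\phi-\phi')$.

The two-constants theorem [10, §4.3] bounds $\log|f(\infty)|$ by the mean, with respect to harmonic measure, of the bounds for $\log|f|$ on the two arcs. This gives

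$$2L\le\log|f(\infty)|\le\omega\log(K\Gamma\varepsilon^{-2}).$$

Since $1/\omega=\pi/\phi+O(1)$, the assertion follows from (9).

(ii) By Theorem 2.3, $\det P(w)=(w-d)^{2n}$. At the point $w=r'/(1-r')$ we obtain $f(w)=(1+\xi)^{2n}$, where

$$\xi=\frac{(d-s)(w+s)}{s(w-d)}=\frac{2L\rho_0(1-\rho_0)}{n\varepsilon}\,(1+O(\varepsilon))=O(\varepsilon).$$

Thus $\log f(w)=4L\rho_0(1-\rho_0)/\varepsilon+O(1)$, and (10) completes the proof. □

Theorems 3.4 and 3.5(i) prove (4). If $L>\log(1/d)$, the class $\mathcal F(d,L)$ contains the problems of Theorem 3.5 with $\log(1/d)$ in place of $L$. The order $\varepsilon^{-1/2}$ is therefore correct for all $d$ and $L$.

Part (ii) shows that, on these problems, minimizing the spectral radius is far from minimizing the transient factor. Over a fixed number of steps, the best trade-off obeys a cube-root law.

**Corollary 3.6.** *For fixed $0<d<1$ and $L>0$, as $k\to\infty$,*

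$$\sup_{\mathcal F(d,L)}\ \inf_M\ \max_{0\le j\le k}\ \rho_0^{-j}\|\mathcal G^j\|=\exp\big(\Theta(k^{1/3})\big).$$

*Proof.* For the upper bound, use Theorem 3.4 with $\varepsilon=k^{-2/3}$.

For the lower bound, suppose that the inner maximum is at most $e^U$, where $U=\tau k^{1/3}$. Submultiplicativity gives $\Gamma_M(\rho_0+\varepsilon)\le e^U$ with $\varepsilon=\rho_0(e^{U/k}-1)\sim\rho_0\tau k^{-2/3}$. Take the problem of Theorem 3.5 for this $\varepsilon$, with $\min\{L,\log(1/d)\}$ in place of $L$. Part (i) gives $U\ge c'\tau^{-1/2}k^{1/3}$ for large $k$, where $c'>0$ is independent of $\tau$. This is impossible for small $\tau$. □

## 4 The best mesh-independent rate

Let $\mathcal F$ be any family of problems (1), for example the discretizations of one equation on a sequence of meshes. Call $r\in(0,1)$ a *uniform rate* for $\mathcal F$ if there is a constant $\Gamma$ such that every member has a splitting with $\Gamma_M(r)\le\Gamma$. Define

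$$\Delta_{\mathcal F}=\lim_{\delta\downarrow0}\ \sup_{\mathcal F}\Delta_\delta.$$

**Theorem 4.1.** *The infimum of the uniform rates for $\mathcal F$ is $\psi(\Delta_{\mathcal F})$. It is the same whether or not $M$ is required to be SPD.*

*Proof.* Suppose that $\Delta_{\mathcal F}<d<1$. Choose $\delta\le d^2$ with $\sup_{\mathcal F}\Delta_\delta\le d$, and put $L=\log(d/\delta)$. Then $de^L\ge1$, so $\mathcal F\subset\mathcal F(d,L)$. By Theorem 3.4, every $r>\psi(d)$ is a uniform rate with SPD matrices $M$. If $\Delta_{\mathcal F}=1$, Lemma 2.1 with $Y=\operatorname{diag}(\sigma_j)$ gives the same conclusion for every $r>1/2$.

Conversely, let a member of $\mathcal F$ have $\Gamma_M(r)\le\Gamma$, and take $Y=\operatorname{diag}(\sigma_j)$. The blocks of (2) satisfy $M^{-1}=\mathcal G_{21}Y+I-\mathcal G_{22}$, so $\|M^{-1}\|\le3\Gamma$.

Keep $M$, but replace $Y$ by $Y_\delta=\operatorname{diag}(\max\{\sigma_j,\delta\})$ and $C$ by $I-Y_\delta^2$. This changes $\mathcal A$ by at most $2\delta$ in norm, and hence changes $\mathcal G$ by at most $6\Gamma\delta$. For $|\lambda|>r$ we have $\|(\lambda I-\mathcal G)^{-1}\|\le\Gamma/(|\lambda|-r)$. The new iteration matrix therefore has spectral radius at most $r+6\Gamma^2\delta$. Theorem 2.3(i), applied to the new problem, gives

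$$\psi(\Delta_\delta)\le r+6\Gamma^2\delta.$$

Take the supremum over $\mathcal F$ and let $\delta\to0$. □

**Remark 4.2.** Suppose that the empirical distributions of the $\sigma_j$ converge weakly to a measure $\mu$ under mesh refinement. Then $\Delta_\delta\to\exp\int\log\max\{\sigma,\delta\}\,d\mu$ for each $\delta$. By Theorem 4.1, no rate below

$$\psi\Big(\exp\int\log\sigma\,d\mu(\sigma)\Big)$$

is uniform, and every larger rate is uniform on all sufficiently fine meshes. A bounded positive number of spurious pressure modes thus makes the optimal spectral radius zero on every mesh, yet has no effect on this limit.

## 5 Conclusions

For the GJ method with exact solves in the (1,1)-block, the best convergence factor is governed by a geometric mean over all modes. The same holds for mesh-independent rates once the mean is suitably truncated. On the classes $\mathcal F(d,L)$, coming within $\varepsilon$ of the best uniform rate costs a transient factor $\exp(\Theta(\varepsilon^{-1/2}))$ in the worst case. We have determined the leading constant for $L\le\log(1/d)$, but not for larger $L$.

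Our splittings are built from the generalized eigenvectors of $S$ and $S+C$ and are in general dense. Like the choice $M=S+C$ for the triangular methods, they serve as benchmarks for practical splittings. How closely sparse matrices $M$ can approach them remains open.
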